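# Sharp Bounds for Incremental Causal Effects of Time to Treatment under Arbitrary Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interventions that multiply each individual's hazard of starting treatment by a factor $\theta$. Their effects have so far been identified by assuming that all confounders are measured. We determine what the data reveal when unmeasured confounding is unrestricted. For a binary outcome, the sharp bounds are given by the $\theta$th moments of two isotonic regressions of the outcome on the treatment time. They involve no sensitivity parameter, and are at most $|1-2^{1-\theta}|$ apart. For a general bounded outcome, the sharp bounds solve a linear program. We derive the efficient influence function of the binary-outcome bounds, and construct uniform confidence bands that remain valid when the regressions are misspecified. In a cervical cancer screening example, an earlier conclusion withstands any amount of confounding of the time to follow-up testing.

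## 1 Introduction

An incremental intervention makes treatment more or less likely without dictating who receives it (Kennedy, 2019). When treatment starts at a continuous time, this can be done by multiplying the hazard of initiation. Ying et al. (2025) identified the resulting effect without positivity. Zhao et al. (2026) obtained its efficient influence function and uniform confidence bands, and Rytgaard and van der Laan (2025) treated intensity scaling in general event histories. All three assume that there is no unmeasured confounding.

Consider the Norwegian screening example of Røysland et al. (2025) and Zhao et al. (2026). Women with a negative PreTectProofer test for human papillomavirus were later diagnosed with cervical lesions (CIN2+) more often than women with a negative result from other tests. They were also retested sooner. The excess persists after an incremental reduction of the retesting rate, provided that the unobserved disease process does not influence when a woman returns. What can be said if it does, to an unknown degree?

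Existing sensitivity analyses for incremental effects concern policies built from measured variables. Shen et al. (2026) tilt the measured propensity score and bound the effect in terms of a sensitivity parameter. Levis et al. (2024) showed that bounds for such policies do not shrink to a point as the tilt vanishes, and repaired this with policies that also use the natural value of treatment. Neither policy is the one that scales each individual's own tendency to be treated, since under confounding that tendency is unobserved. Agniel et al. (2026) note this change of meaning, and leave open a sensitivity analysis that preserves the original interpretation.

In this paper we keep the original interpretation and leave the confounder unrestricted. This is possible because an individual's own survival function, evaluated at their treatment time, is uniformly distributed whatever the confounder is. We characterize all joint laws of this hidden variable and the data, up to approximation, and solve the resulting optimization in closed form for binary outcomes. To our knowledge these are the first sharp bounds for a hazard intervention under unrestricted confounding. Estimating them requires no model for the treatment hazard.

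## 2 Incremental intervention and effect

Let $T$ be the time at which treatment starts, $L$ the baseline covariates, and $Y$ a bounded outcome measured at time $\tau$. Put $U=T\wedge\tau$ and $\Delta=1(U<\tau)$. The observation is $O=(L,U,Y)\sim P$, and the law of $U$ given $L$ is absolutely continuous on $[0,\tau)$. The potential outcome under treatment at time $t$ is $Y_t$, with $Y_t=Y_\tau$ for $t\ge\tau$. All random elements take values in standard Borel spaces.

**Assumption 1 (Consistency).** $Y=Y_U$.

**Assumption 2 (Latent Ignorability).** There is an unobserved $W$ such that $T$ is absolutely continuous given $(L,W)$, and $Y_t=f(t,L,W,\xi)$ for a measurable $f$ and a uniform variable $\xi$ independent of $(L,W,T)$.

We call a model *compatible* if it satisfies Assumptions 1 and 2 and gives $O$ the law $P$. Neither the dimension of $W$ nor the strength of its effects is limited. For example, $W$ may be the whole path that an unobserved disease would follow without treatment.

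Let $S(t|l,w)$ and $\lambda(t|l,w)$ be the survival and hazard functions of $T$ given $(L,W)=(l,w)$. We allow $S$ to reach zero. For a measurable multiplier $\vartheta(t,l,w)$, bounded and bounded away from zero, let $T(\vartheta)$ be drawn with hazard $\vartheta\lambda$ given $(L,W)$, independently of $\xi$. The incremental causal effect is
$$\psi(\vartheta)=E\{Y_{T(\vartheta)}\}.$$
We write $\theta$ for a constant multiplier. If $\lambda$ does not depend on $w$, then $\psi(\theta)$ is the estimand of Ying et al. (2025).

The intervention does not require knowledge of $W$. Suppose that opportunities for treatment arrive as a Poisson process with intensity $\lambda(t|L,W)$, and that the first is taken. Cancelling each opportunity independently with probability $1-\theta$ then produces $T(\theta)$ for $\theta<1$.

*Remark 1.* The variable $V=S(T|L,W)$ is uniform and independent of $(L,W,\xi)$; its negative logarithm is the residual of Cox and Snell (1968). As shown in Section S1.1,
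$$\psi(\theta)=E(Y\theta V^{\theta-1})=E\{Y\theta^\Delta S(U|L,W)^{\theta-1}\}.\tag{1}$$
The last expression is the weighting formula of Ying et al. (2025), with $W$ added to the covariates. The middle one shows that confounding hides who receives which weight, but cannot change the distribution of the weights.

## 3 Sharp bounds

We first describe the possible conditional densities of $V$ given $O$. Let $\mathcal H$ be the set of measurable $h(v,o)\ge0$, $v\in(0,1)$, that satisfy the following conditions.

- **(H1)** $\int_0^1h(v,o)\,dv=1$ for all $o$, and $E\{h(v,O)|L\}=1$ for all $v$.
- **(H2)** $E\{h(v,O)1(U\le t)|L\}\le E\{h(v',O)1(U\le t)|L\}$ for all $v<v'$ and $t<\tau$.
- **(H3)** $h(\cdot,o)$ is nonincreasing whenever $o=(l,\tau,y)$.

Condition (H2) is regression dependence (Lehmann, 1966): larger $V$ goes with earlier treatment. Condition (H3) reflects that an untreated individual's outcome cannot depend on how long after $\tau$ treatment would have come. Define
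$$\psi_h(\theta)=E\Big\{Y\int_0^1\theta v^{\theta-1}h(v,O)\,dv\Big\}.$$

**Theorem 1 (Identified Set).**

*(a) For every compatible model there are $h_J\in\mathcal H$ such that $\psi_{h_J}(\theta)\to\psi(\theta)$ for all $\theta>0$.*

*(b) For every $h\in\mathcal H$ there is a sequence of compatible models, each with a finitely valued $W$, along which $\psi(\theta)\to\psi_h(\theta)$ for all $\theta>0$.*

*Hence the infimum and supremum of $\psi(\theta)$ over compatible models are those of $\psi_h(\theta)$ over $\mathcal H$. The same holds for the counterfactual mean of any bounded measurable function of $Y$.*

This linear program can be solved explicitly when $Y\in\{0,1\}$, which we assume from now on. For $y\in\{0,1\}$ put
$$Z_y=1(Y=y),\qquad A_y=\max(\Delta,Z_y).$$
Thus $A_y=0$ only for untreated individuals whose outcome is not $y$. Let $\mathcal G$ be the set of measurable $g(t,l)\in[0,1]$ that are nonincreasing in $t\in[0,\tau]$. Define
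$$m_y=\arg\min_{g\in\mathcal G}E\big[A_y\{Z_y-g(U,L)\}^2\big],\qquad B_y(\theta)=E\{A_y\,m_y(U,L)^\theta\}.\tag{2}$$
The function $m_y$ is a monotone projection. We do not assume that the true regression is monotone. Finally, let
$$I(\theta)=\begin{cases}[\,B_1(\theta),\ 1-B_0(\theta)\,],&\theta\ge1,\\ [\,1-B_0(\theta),\ B_1(\theta)\,],&\theta<1.\end{cases}$$

**Theorem 2 (Sharp Bounds).**

*(a) In every compatible model, $\psi(\theta)\in I(\theta)$ for all $\theta>0$. More generally, $\psi(\vartheta)\in I(\theta)$ whenever $\vartheta(t,l,w)$ takes its values between $1$ and $\theta$.*

*(b) Along one sequence of compatible models, $\psi(\theta)\to B_1(\theta)$ for all $\theta>0$. Along another, $\psi(\theta)\to1-B_0(\theta)$ for all $\theta>0$. Every interior point of $I(\theta)$ equals $\psi(\theta)$ in some compatible model.*

The proofs of Theorems 1 and 2 are in Sections S1.2 and S1.3.

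To see why isotonic regression appears, consider a stratum of $(L,W)$ in which everyone with $Y=0$ is treated before anyone with $Y=1$. If the proportion with $Y=1$ is $m$, the intervention changes it to $m^\theta$. The extremal confounder forms such strata and makes their proportions as equal as the observed treatment times allow. That is what pooling adjacent violators does.

By part (a), the interval does not widen if individuals respond to the policy only partly, in a way that depends on time and on $W$. For one specified nonconstant $\vartheta$ it is valid, but we do not claim that it is sharp.

**Corollary 1.** *Let $p=E(Y)$. The interval $I(\theta)$ contains $p$ and lies between $p^\theta$ and $1-(1-p)^\theta$. Its length is at most $|1-2^{1-\theta}|$.*

The sign of $\psi(\theta)-E(Y)$ is therefore never established by the data alone, but its size is always limited.

*Remark 2.* For a real-valued outcome, Theorem 2 applied to $1(Y\le x)$ bounds the counterfactual distribution function at $x$. By the last sentence of Theorem 1, this bound is sharp given the full law $P$. Integrating over $x$ gives valid closed-form bounds on the mean; the sharp ones are those of Theorem 1.

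## 4 Efficient influence function

Although an isotonic regression is not a smooth functional of $P$, the moments $B_y(\theta)$ are. The following condition is used only for inference.

**Assumption 3 (Boundedness).** For some $\epsilon>0$, $\mathrm{pr}(\Delta=0,Y=y|L)\ge\epsilon$ almost surely for $y=0,1$.

Under Assumption 3 we may take $m_y\in\mathcal G_\epsilon=\{g\in\mathcal G:g\ge\epsilon\}$, by Lemma 1 in Section S1.3. As $\theta\to0$, $I(\theta)$ then tends to the interval of Manski (1990) for $E(Y_\tau)$.

Writing $g$ for $g(U,L)$, define
$$\phi_y(\theta;g)=A_y\{g^\theta+\theta g^{\theta-1}(Z_y-g)\},\qquad \mathcal R_y(g)=E\big[A_y\{(Z_y-g)^2-(Z_y-m_y)^2\}\big].$$
Here $\mathcal R_y$ is the excess risk in the least squares problem (2). Let $s=1$ if $\theta\ge1$ and $s=-1$ otherwise.

**Theorem 3 (Efficient Influence Function).** *Under Assumption 3, the efficient influence function of $B_y(\theta)$ in the nonparametric model is $\phi_y(\theta;m_y)-B_y(\theta)$. For every $g\in\mathcal G_\epsilon$,*
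$$0\le s\big[B_y(\theta)-E\{\phi_y(\theta;g)\}\big]\le\tfrac12\theta|\theta-1|\max(1,\epsilon^{\theta-2})\,\mathcal R_y(g).\tag{3}$$

The proof is in Section S1.5. It needs no smoothness or strict monotonicity of $m_y$. The first inequality in (3) says that a wrong monotone regression can only widen the interval. Dorn et al. (2021) and Ji et al. (2023) use one-sided robustness of this kind in other partially identified problems.

## 5 Estimation and Inference

Let $O_1,\dots,O_n$ be independent draws from $P$, with empirical measure $P_n$. Let $\Theta\subset(0,\infty)$ be a compact interval containing 1. We call an estimator $\hat B_y$ *uniformly efficient* if
$$\sup_{\theta\in\Theta}\big|\hat B_y(\theta)-P_n\phi_y(\theta;m_y)\big|=o_p(n^{-1/2}).$$

When $L$ is discrete or absent, no tuning or sample splitting is needed. Let $\hat m_y$ solve (2) under $P_n$, by pooling adjacent violators within each level of $L$.

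**Theorem 4 (Plug-in Estimator).** *If Assumption 3 holds and $L$ takes finitely many values, then $P_n(A_y\hat m_y^\theta)$ is uniformly efficient.*

For general $L$, split the sample into a fixed number $K$ of folds $\mathcal I_k$ of roughly equal size. Fit $\hat m_{y,-k}$ outside fold $k$, using any learner constrained to be monotone in $t$. Write $\|g\|_y^2=E(A_yg^2)$, with any fitted function held fixed.

**Assumption 4.** For all $y$ and $k$, $\hat m_{y,-k}\in\mathcal G_\epsilon$ and $\|\hat m_{y,-k}-\bar m_y\|_y=o_p(1)$ for some fixed $\bar m_y\in\mathcal G_\epsilon$, not necessarily equal to $m_y$.

For $i\in\mathcal I_k$, let $\hat\phi_{y,i}(\theta)$ be $\phi_y(\theta;\hat m_{y,-k})$ evaluated at $O_i$. Let $\hat B_y(\theta)$ and $\hat\sigma_y^2(\theta)$ be the sample mean and variance of these values.

We calibrate a band by the multiplier bootstrap, as in Kennedy (2019) and Zhao et al. (2026). With independent Rademacher variables $e_i$, let $\hat c_\alpha$ be the conditional $1-\alpha$ quantile of
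$$\max_y\sup_{\theta\in\Theta}\Big|n^{-1/2}\sum_{i=1}^ne_i\{\hat\phi_{y,i}(\theta)-\hat B_y(\theta)\}/\hat\sigma_y(\theta)\Big|.\tag{4}$$
Form $\hat I(\theta)$ from $I(\theta)$ by replacing $B_y$ with $\hat B_y$ and moving the corresponding endpoint outward by $\hat c_\alpha\hat\sigma_y(\theta)/\sqrt n$.

**Theorem 5 (Uniform Inference with Cross-Fitting).** *Under Assumptions 3 and 4,*
$$\liminf_{n\to\infty}\mathrm{pr}\{I(\theta)\subseteq\hat I(\theta)\text{ for all }\theta\in\Theta\}\ge1-\alpha.$$
*If also $\mathcal R_y(\hat m_{y,-k})=o_p(n^{-1/2})$ for all $k$, then $\hat B_y$ is uniformly efficient.*

The proofs are in Sections S1.6 and S1.7. Coverage requires neither a correct regression model nor a rate of convergence. The condition for efficiency is on a squared-error scale, and is the analogue of the usual $n^{-1/4}$ requirement.

## 6 Numerical illustration

Suppose there are no covariates, and that 40% of individuals are treated early, 40% later and 20% not at all. Let $\mathrm{pr}(Y=1|U)$ be $0.8$ in the early group and $0.2$ otherwise. Pooling gives
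$$B_1(\theta)=0.4(4/5)^\theta+0.44(3/11)^\theta,\qquad B_0(\theta)=0.96(7/12)^\theta.$$
If $W$ is constant, then $\psi(\theta)=0.8-0.6^{\theta+1}$. These population values are as follows.

| $\theta$ | $\psi(\theta)$, $W$ constant | Sharp interval $I(\theta)$ | Outer interval of Corollary 1 |
|---|---|---|---|
| 0.5 | 0.335 | [0.267, 0.588] | [0.252, 0.663] |
| 1 | 0.440 | {0.440} | {0.440} |
| 1.5 | 0.521 | [0.349, 0.572] | [0.292, 0.581] |
| 2 | 0.584 | [0.289, 0.673] | [0.194, 0.686] |

The gap between the last two columns is the information carried by treatment status and timing.

## 7 Application

Zhao et al. (2026) analysed a public simulated replica of the Norwegian data. We use only their reported summaries, together with Corollary 1. Their detection proportions correspond to 16 of 281 women in the PreTectProofer group and 10 of 1147 in the comparison group.

Assuming no unmeasured confounding, they estimated $\psi(0.677)=4.3\%$ and $\psi(0.5)=3.4\%$ in the PreTectProofer group. Under arbitrary confounding, the estimated lower bounds $1-(265/281)^\theta$ are 3.9% and 2.9%. Both are well above the comparison group's 0.9%.

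Sampling error does not change this. The exact one-sided 97.5% binomial limits give $p\ge3.28\%$ in the PreTectProofer group, and a detection probability of at most 1.60% in the comparison group. Hence, with 95% confidence,
$$\psi(\theta)\ge\min\{0.0328^\theta,\ 1-0.9672^\theta\}>1.65\%>1.60\%$$
throughout the range $\theta\in[0.5,1.1]$ that they considered.

By Theorem 2(a), the excess would survive any policy that reduces each woman's retesting hazard by at most half, however strongly her disease influences that hazard. Attributing the excess to the type of test still requires the two groups to be comparable.

# Supplementary Material

## S1 Proofs of Theorems

### S1.1 Notation and preliminaries

Let $\pi(v)=\theta v^{\theta-1}$. For an integer $J$, let $C_j=((j-1)/J,j/J]$ and $\bar\pi_j=J\int_{C_j}\pi$. Let $\bar\pi$ be the step function equal to $\bar\pi_j$ on $C_j$. Since $\pi$ is integrable, $\eta_J=\int_0^1|\pi-\bar\pi|\to0$.

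Write $\ell(g,z)=g^\theta+\theta g^{\theta-1}(z-g)$ for the tangent to $z^\theta$ at $g>0$. Then
$$s\{z^\theta-\ell(g,z)\}\ge0\quad(z\ge0),\qquad \partial_g\ell(g,z)=\theta(\theta-1)g^{\theta-2}(z-g).\tag{S1}$$

In a compatible model, condition on $(L,W,\xi)$ and suppress these arguments. Put $Q(v)=\inf\{t:S(t)\le v\}$ and $R=S(\tau)$. Since $S$ is continuous, $V=S(T)$ is uniform. Almost surely $T=Q(V)$ and $\Delta=1(V>R)$. The function $Q$ is nonincreasing, and $Q(v)>t$ exactly when $v<S(t)$.

Define the distribution function
$$G(v)=\exp\Big\{-\int_v^1\vartheta(Q(x))\,dx/x\Big\}.\tag{S2}$$
A change of variables gives $G\{S(t)\}=\exp(-\int_0^t\vartheta\lambda)$. Hence $T(\vartheta)$ has the law of $Q(V')$ with $V'\sim G$. For $\vartheta\equiv\theta$ we have $G(v)=v^\theta$, which proves the first equality in (1). The second holds because $Y=Y_\tau$ is constant on $\{V<R\}$, where $\pi(V)$ has average $R^{\theta-1}$.

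### S1.2 Proof of Theorem 1

*Part (a).* Put $h_J(v,O)=J\,\mathrm{pr}(V\in C_j|O)$ for $v\in C_j$. Condition (H1) holds because $V$ is uniform given $L$. For $t<\tau$,
$$E\{h_J(v,O)1(U\le t)|L\}=J\int_{C_j}\mathrm{pr}\{Q(x)\le t|L\}\,dx.$$
This is nondecreasing in $j$, so (H2) holds.

On $\{\Delta=0\}$, $O$ is a function of $(L,W,\xi)$. Given these variables and $\Delta=0$, $V$ is uniform on $(0,R)$. Thus (H3) holds after setting $h_J=1$ on a null set. Finally, $\psi_{h_J}(\theta)=E\{Y\bar\pi(V)\}$ differs from $\psi(\theta)$ by at most $\|Y\|_\infty\eta_J$.

*Part (b).* Fix $h\in\mathcal H$ and $J$. Put $h_j(o)=J\int_{C_j}h(v,o)\,dv$ for $j\le J$, and $h_{J+1}=0$. We attach labels to $O\sim P$, so the observed law is preserved exactly.

*Step 1: labels.* Draw $\kappa$ with $\mathrm{pr}(\kappa=j|O)=h_j(O)/J$. By (H1), $\kappa$ is uniform on $\{1,\dots,J\}$ given $L$, and
$$|E(Y\bar\pi_\kappa)-\psi_h(\theta)|\le\|Y\|_\infty\eta_J.\tag{S3}$$
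When $\Delta=0$, also draw $N$ so that
$$\mathrm{pr}(\kappa=j,N=r|O)=1(j\le r)\{h_r(O)-h_{r+1}(O)\}/J,\qquad r\le J.$$
This is possible by (H3). Given $(O,N)$, $\kappa$ is then uniform on $\{1,\dots,N\}$, so $\bar\pi_\kappa$ has conditional mean $(N/J)^{\theta-1}$. Therefore
$$\omega'=\Delta\bar\pi_\kappa+(1-\Delta)(N/J)^{\theta-1}$$
satisfies $E(Y\omega')=E(Y\bar\pi_\kappa)$, $E(\omega')=1$ and $0\le\omega'\le J$.

*Step 2: treatment times.* Set $T=U$ if $\Delta=1$, and $T=\tau+N+\zeta$ otherwise, where $\zeta$ is an independent uniform variable. Let $F_j(t|L)$ be the distribution function of $T$ given $L$ and $\kappa=j$. It is absolutely continuous.

We have $F_j\le F_{j+1}$. For $t<\tau$ this follows from (H2). For $t\ge\tau$ it follows from
$$1-F_j(t|L)=\sum_{r\ge j}a_r(L)\,\mathrm{pr}(\tau+r+\zeta>t),\qquad a_r(L)=E\{(1-\Delta)(h_r-h_{r+1})|L\}\ge0.$$

Let $X=F_\kappa(T|L)$, which is uniform and independent of $(L,\kappa)$. Put $b_r=1-\sum_{i=r}^Ja_i(L)$, so that $b_1\le\dots\le b_{J+1}=1$. Almost surely,
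$$\Delta=0\iff X>b_\kappa,\qquad\text{and on this event}\qquad N=r\iff b_r<X<b_{r+1}.\tag{S4}$$

*Step 3: the confounder.* Let $M=J^4$ and
$$W=\lceil MX\rceil+\kappa.$$
Since $W$ is finitely valued, $T$ is absolutely continuous given $(L,W)$. Take $f(t,l,w,\cdot)$ to be the conditional quantile function of $Y$ given $(U,L,W)=(t\wedge\tau,l,w)$. With an independent uniform $\xi$, this defines a compatible model with the same law of $(L,W,U,Y)$. By (1), its effect is $E(Y\omega)$, where $\omega=\theta^\Delta S(U|L,W)^{\theta-1}$ and $E(\omega)=1$.

Call a stratum $(l,w)$ *good* if $J+1\le w\le M+1$ and the interval $[(w-J-1)/M,(w-1)/M]$ contains none of $b_1,\dots,b_J$. This interval contains all values of $X$ in the stratum. For each $l$, at most $2(J-1)+J(J+1)\le4J^2$ values of $W$ are not good. Each has conditional probability at most $1/M$. The strata that are not good therefore have total probability at most $4/J^2$.

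*Step 4: weights in a good stratum.* All $J$ values of $\kappa$ are equally likely in a good stratum. Suppose that times $t$ and $t'$ occur in it with labels $j<j'$. Then
$$F_j(t'|l)\le F_{j'}(t'|l)\le\frac{w-j'}M\le\frac{w-j-1}M<F_j(t|l),$$
so $t'<t$. Higher labels are thus treated strictly earlier, and $V=S(T|L,W)\in C_\kappa$ almost surely. For treated individuals this gives $\omega=\pi(V)$ and $\omega'=\bar\pi(V)$.

By (S4), the stratum has an $r\in\{0,\dots,J\}$ such that its untreated individuals are exactly those with $\kappa\le r$, and all of them have $N=r$. Hence $S(\tau|L,W)=r/J$, and $\omega=\omega'$ for the untreated.

Since $\omega$ and $\omega'$ have the same mean,
$$E|\omega-\omega'|=2E(\omega'-\omega)_+\le2\eta_J+2J\cdot4/J^2.$$
Together with (S3), this gives $|\psi(\theta)-\psi_h(\theta)|\le\|Y\|_\infty(3\eta_J+8/J)\to0$.

Neither construction depends on $\theta$. All the estimates also hold with a bounded function of $Y$ in place of $Y$. ∎

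### S1.3 Proof of Theorem 2

Fix $y$ and drop it from the notation. Write $m$ for $m(U,L)$, and note that $AZ=Z$. We use two lemmas, proved in Section S2. The first two parts of Lemma 1 are conditional versions of standard properties of isotonic regression (Robertson et al., 1988).

**Lemma 1.** *For any law of $O$, the minimizer in (2) exists and is almost surely unique on $\{A=1\}$. It has the following properties.*

*(i) $E\{A(Z-m)b(L,m)\}=0$ for every bounded measurable $b$.*

*(ii) $E\{A(Z-m)g(U,L)\}\le0$ for every bounded measurable $g$ that is nonincreasing in $t$.*

*(iii) Under Assumption 3, $m\ge\epsilon$ almost surely.*

**Lemma 2.** *Let $0\le a<1$. Let $z:(0,1)\to\{0,1\}$ be measurable and vanish on $(0,a)$, and let $\gamma:(a,1)\to[\epsilon,1]$ be nondecreasing, with $\epsilon>0$. Let $G(v)=\exp\{-\int_v^1\vartheta(x)\,dx/x\}$ for a measurable $\vartheta$ with values between $1$ and $\theta$. Then*
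$$s\int_0^1z\,dG\ \ge\ s\int_a^1\ell\{\gamma(v),z(v)\}\,dv.$$

*Part (a).* Take any $\epsilon\in(0,1)$ and $g\in\mathcal G_\epsilon$, and condition on $(L,W,\xi)$. Put
$$z(v)=1(Y_{Q(v)}=y),\qquad \gamma(v)=g\{Q(v)\wedge\tau,L\},\qquad a=R\,1(Y_\tau\ne y).$$
Then $Z=z(V)$ and $A=1(V>a)$ almost surely. Apply Lemma 2 with $G$ from (S2); if $a=1$, both sides are zero. Taking expectations gives
$$s\,\mathrm{pr}\{Y_{T(\vartheta)}=y\}\ge s\,E\{A\ell(g,Z)\}.$$

Choose $g=m\vee\epsilon$. By Lemma 1(i), the last expectation is $E\{A\ell(m\vee\epsilon,m)\}$. Here $\ell(m\vee\epsilon,m)$ equals $m^\theta$ when $m\ge\epsilon$, and is otherwise at most $(1+\theta)\epsilon^\theta$ in absolute value. Letting $\epsilon\to0$ yields
$$s\,\mathrm{pr}\{Y_{T(\vartheta)}=y\}\ge sB_y(\theta).$$
The cases $y=0$ and $y=1$ give the two endpoints.

*Part (b).* Set $h=1$ if $A=0$ or $m\in\{0,1\}$. Otherwise set
$$h(v,O)=Z\frac{1(v<m)}m+(1-Z)\frac{1(v\ge m)}{1-m}=1+(Z-m)\frac{1(v<m)-m}{m(1-m)}.$$
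This is a density in $v$. For fixed $v$, the last fraction is a bounded function of $m$, so (H1) follows from Lemma 1(i). An untreated individual with $A=1$ has $Z=1$, so (H3) holds.

To check (H2), let $v<v'$. Then $h(v,O)-h(v',O)=A(Z-m)b(m)$, where $b(x)=1/\{x(1-x)\}$ on $(v,v']$ and $b=0$ elsewhere. Fix $t$ and put $c=m(t,L)$. Monotonicity of $m$ gives
$$b(m)1(U\le t)=\{b(m)-b(c)\}1(m>c)+b(c)1(U\le t).$$
The first term on the right is a function of $(L,m)$, and the second is nonincreasing in $U$. This remains true after multiplying by the indicator of any event determined by $L$. Lemma 1(i) and (ii) therefore give $E\{A(Z-m)b(m)1(U\le t)|L\}\le0$, which is (H2).

By Lemma 1(i) again,
$$E\Big\{Z\int_0^1\pi(v)h(v,O)\,dv\Big\}=E\{AZm^{\theta-1}1(m>0)\}=B_y(\theta).$$
For $\theta<1$ the last equality follows by truncation and monotone convergence. Theorem 1(b) now supplies the two sequences of models.

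Finally, two compatible models can be mixed by a coin that is included in $W$. The mixture is compatible, and its effect is the corresponding convex combination. This yields every interior point. ∎

### S1.4 Proof of Corollary 1

Let $p_y=\mathrm{pr}(Y=y)$. The variable $A_ym_y$ lies in $[0,1]$, has mean $p_y$ by Lemma 1(i), and has $\theta$th moment $B_y(\theta)$. Jensen's inequality, and the inequality $sx^\theta\le sx$ on $[0,1]$, give $sp_y^\theta\le sB_y(\theta)\le sp_y$. This proves both inclusions. The length is at most $|1-p^\theta-(1-p)^\theta|$, which is largest at $p=1/2$. ∎

### S1.5 Proof of Theorem 3

We use the threshold decomposition of proper scoring rules (Schervish, 1989). For $g\in\mathcal G_\epsilon$ let
$$D_c=E\big[A(Z-c)\{1(m>c)-1(g>c)\}\big].$$
By Lemma 1(i),
$$D_c=E\big[A(m-c)\{1(m>c)-1(g>c)\}\big]-E\{A(Z-m)1(g>c)\}.$$
The first integrand is nonnegative, so $D_c\ge0$ by Lemma 1(ii). Since $E\{\phi(\theta;m)\}=B(\theta)$, integrating the derivative in (S1) from $g$ to $m$ gives
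$$B(\theta)-E\{\phi(\theta;g)\}=\theta(\theta-1)\int_\epsilon^1c^{\theta-2}D_c\,dc.$$
At $\theta=2$ this reads $\mathcal R(g)=2\int_\epsilon^1D_c\,dc$, and (3) follows. Lemma 1 also gives $\|g-m\|^2\le\mathcal R(g)$. None of this uses absolute continuity of $U$.

Now let $P'$ be any law that satisfies Assumption 3 with $\epsilon/2$. Denote its projection by $m'\in\mathcal G_{\epsilon/2}$ and its bound by $B'$. Applying the first inequality of (3) under $P'$ and under $P$ gives
$$s(P'-P)\phi(\theta;m)\le s\{B'(\theta)-B(\theta)\}\le s(P'-P)\phi(\theta;m').\tag{S5}$$
Since $m'$ maximizes $P'\phi(2;\cdot)$, we also have
$$\|m'-m\|^2\le\mathcal R(m')\le(P'-P)\{\phi(2;m')-\phi(2;m)\}.\tag{S6}$$

Take $dP'=(1+\delta b)\,dP$, with $b$ bounded and of mean zero, and let $\delta\to0$. By (S6), $\|m'-m\|\to0$. The function $\phi(\theta;g)$ is Lipschitz in $g$ on $[\epsilon/2,1]$, so (S5) gives
$$B'(\theta)-B(\theta)=\delta E\{b\,\phi(\theta;m)\}+o(\delta).$$
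Such scores $b$ are dense among square-integrable functions of mean zero. Hence $\phi(\theta;m)-B(\theta)$ is the efficient influence function. ∎

### S1.6 Proof of Theorem 4

With probability tending to one, $P_n$ satisfies Assumption 3 with $\epsilon/2$. Then (S5) and (S6) apply with $P'=P_n$ and $m'=\hat m$.

We have $\phi(\theta;g)=\theta g^{\theta-1}Z-(\theta-1)g^\theta A$. At each level of $L$, the coefficients of $Z$ and $A$ are monotone functions of $U$, uniformly bounded over $\theta\in\Theta$ and $g\in\mathcal G_{\epsilon/2}$. Uniformly bounded monotone functions have $L_2$ bracketing entropy of order $1/\eta$ at radius $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The class of all these $\phi(\theta;g)$ is therefore Donsker.

Now (S6) gives $\|\hat m-m\|=o_p(1)$, and asymptotic equicontinuity gives
$$\sup_{\theta\in\Theta}\big|(P_n-P)\{\phi(\theta;\hat m)-\phi(\theta;m)\}\big|=o_p(n^{-1/2}).$$
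The result follows from (S5). ∎

### S1.7 Proof of Theorem 5

Let $n_k=|\mathcal I_k|$, and let $\mathbb G_n$ and $\mathbb G_n^k$ be the empirical processes of the whole sample and of fold $k$. Put
$$\tilde B(\theta)=\sum_k\frac{n_k}nP\phi(\theta;\hat m_{-k}),\qquad d_{k,\theta}=\phi(\theta;\hat m_{-k})-\phi(\theta;\bar m).$$
Then
$$\sqrt n\{\hat B(\theta)-\tilde B(\theta)\}=\mathbb G_n\phi(\theta;\bar m)+\sum_k(n_k/n)^{1/2}\,\mathbb G_n^kd_{k,\theta}.\tag{S7}$$

We have $d_{k,1}=0$ and $|\partial_\theta d_{k,\theta}|\le CA|\hat m_{-k}-\bar m|$, where $C$ depends only on $\epsilon$ and $\Theta$. Conditionally on the data outside fold $k$,
$$E\sup_\theta|\mathbb G_n^kd_{k,\theta}|\le\int_\Theta E|\mathbb G_n^k\partial_\theta d_{k,\theta}|\,d\theta\le C|\Theta|\,\|\hat m_{-k}-\bar m\|=o_p(1).$$
The same bound holds for $n_k^{-1/2}\sum_{i\in\mathcal I_k}e_id_{k,\theta}(O_i)$.

The class $\{\phi_y(\theta;\bar m_y)\}$ is bounded and Lipschitz in $\theta$, hence Donsker. Also $\sup_\theta|d_{k,\theta}|\le C|\Theta|A|\hat m_{-k}-\bar m|$. It follows that $\hat B$ and $\hat\sigma^2$ converge uniformly in probability to the mean and variance of $\phi(\theta;\bar m)$.

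This variance is bounded away from zero on $\Theta$. Indeed, $\phi_y=0$ on $\{\Delta=0,Y\ne y\}$ and $\phi_y\ge\epsilon^\theta$ on $\{\Delta=0,Y=y\}$, and both events have probability at least $\epsilon$.

By (S7), the statistic
$$\Xi_n=\max_y\sup_{\theta\in\Theta}\sqrt n\,|\hat B_y(\theta)-\tilde B_y(\theta)|/\hat\sigma_y(\theta)$$
converges in law to the supremum norm of a tight centred Gaussian process with unit variances. Such a supremum has a continuous distribution (Chernozhukov et al., 2014). Over a Donsker class, the centred Rademacher multiplier process converges, conditionally on the data and in probability, to the same limit as the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6). So (4) has the same limit as $\Xi_n$, and $\mathrm{pr}(\Xi_n\le\hat c_\alpha)\to1-\alpha$.

By (3), $s\tilde B_y(\theta)\le sB_y(\theta)$ for all $y$ and $\theta$. On $\{\Xi_n\le\hat c_\alpha\}$ we therefore have $I(\theta)\subseteq\hat I(\theta)$ for all $\theta\in\Theta$, which proves coverage.

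Under the additional rate condition, $\|\hat m_{-k}-m\|=o_p(1)$, so $\bar m=m$ almost surely on $\{A=1\}$. Moreover, (3) gives $\sup_\theta|\tilde B(\theta)-B(\theta)|=o_p(n^{-1/2})$. Uniform efficiency follows from (S7). ∎

## S2 Proofs of Lemmas

### S2.1 Proof of Lemma 1

The set $\mathcal G$ is convex. It is closed in $L_2(A\,dP)$, because a convergent sequence has an almost everywhere convergent subsequence, whose pointwise upper limit belongs to $\mathcal G$. So the projection exists and is unique.

Truncation to $[0,1]$ preserves monotonicity and does not increase the squared error. Thus $m$ also minimizes the criterion over all bounded functions that are nonincreasing in $t$. Differentiating along $m+\delta g$ as $\delta\downarrow0$ gives (ii).

Let $b(l,x)=b_1(l)b_2(x)$, with $b_1$ bounded and $b_2$ Lipschitz. Then $m+\delta b(l,m)$ is nonincreasing in $t$ for all small $\delta$ of either sign. This gives (i) for such $b$, and the monotone class theorem extends it to all bounded measurable $b$.

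For (iii), let $D=\{m(U,L)<\epsilon\}$ and $D'=\{m(\tau,L)<\epsilon\}$. Then $D'\cap\{\Delta=0\}\subseteq D\subseteq D'$. Assumption 3 and (i) give
$$\epsilon\,\mathrm{pr}(D')\le E(AZ1_D)=E(Am1_D).$$
The right side is strictly less than $\epsilon\,\mathrm{pr}(D')$ unless $\mathrm{pr}(D')=0$. Hence $\mathrm{pr}(D)=0$. ∎

### S2.2 Proof of Lemma 2

Let $q(v)=G(v)^{-1}\int_0^vz\,dG$. This function takes values in $[0,1]$, is locally absolutely continuous on $(0,1]$, and satisfies $vq'=\vartheta(z-q)$ almost everywhere. The integral to be bounded is $q(1)$.

We start with an elementary inequality. If $g\in(0,1]$, $0\le q\le g^\theta$ and $z\in\{0,1\}$, then
$$s\{q+\vartheta(z-q)-\ell(g,z)\}\ge0.\tag{S8}$$
For $z=1$, the left side is $|\vartheta-1|(1-q)+s\{1-\ell(g,1)\}$, which is nonnegative by (S1). For $z=0$, it is $|\theta-1|g^\theta-|\vartheta-1|q\ge0$.

Define
$$\Phi(q,g)=\begin{cases}q,&q\le g^\theta,\\ \ell(g,q^{1/\theta}),&q>g^\theta.\end{cases}$$
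This function is continuous and bounded on $[0,1]\times[\epsilon,1]$, and continuously differentiable in $q$. By (S1), $s\Phi(q,g)\le sq$, and $s\Phi(q,g)$ is nondecreasing in $g$.

For fixed $g$ we claim that, almost everywhere,
$$s\,\frac d{dv}\big[v\,\Phi\{q(v),g\}\big]\ge s\,\ell\{g,z(v)\}.\tag{S9}$$
The derivative is $\Phi+\vartheta(z-q)\,\partial_q\Phi$. If $q\le g^\theta$, then (S9) is (S8). If $q>g^\theta$, put $x=q^{1/\theta}$. Then $\partial_q\Phi=(g/x)^{\theta-1}$, and
$$\Phi+\vartheta(z-q)\,\partial_q\Phi-\ell(g,z)=(g/x)^{\theta-1}\{q+\vartheta(z-q)-\ell(x,z)\}.$$
So (S9) follows from (S8) with $x$ in place of $g$.

Suppose first that $\gamma$ is a step function with finitely many steps, and put $H(v)=sv\,\Phi\{q(v),\gamma(v)\}$. Between steps, (S9) bounds $H'$ from below. At each step $H$ can only jump upward, because $\gamma$ is nondecreasing. Also $H(a+)=0$: if $a>0$ then $q(a)=0$, and if $a=0$ then the factor $v$ tends to zero. Therefore
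$$sq(1)\ge H(1-)\ge s\int_a^1\ell\{\gamma(v),z(v)\}\,dv.$$

A general $\gamma$ is a uniform limit of nondecreasing step functions with values in $[\epsilon,1]$. Since $\ell$ is Lipschitz in its first argument on that interval, the inequality passes to the limit. ∎
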